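# A THREE-TERM MISE EXPANSION FOR NONLINEAR WAVELET DENSITY ESTIMATION WITH HEAVILY TRUNCATED AND DEPENDENT OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

We study the mean integrated squared error (MISE) of the thresholded wavelet estimator of a piecewise smooth density on an interior interval, under the usual conditions on the smoothing parameters. The observations are left-truncated, have bounded joint densities, and are $\alpha$-mixing at a sufficiently fast polynomial rate. Only identifiability is assumed about the lower tails of the lifetime and truncation laws. We show that the known variance–bias formula lacks a third term, which can dominate the other two. When very small observations do not cluster, we find this term exactly and obtain a necessary and sufficient condition for the two-term formula. We do the same for the estimator computed without the smallest lifetime. For independent data, that estimator, suitably tuned, attains the local minimax rate.

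*Keywords*: Nonlinear wavelet density estimator; heavy truncation; $\alpha$-mixing; mean integrated squared error; minimax rate.

AMS Subject Classification: 62G07, 62G20, 62N02

## 1. Introduction

Wavelet thresholding yields density estimators that are nearly minimax over large function classes; see Donoho et al.$^{4}$ and, for dependent data, Gannaz and Wintenberger.$^{5}$ Hall and Patil$^{7}$ found the exact first-order MISE of such an estimator. It consists of a variance term and a squared bias term, and it is unchanged by finitely many discontinuities. Analogous formulas were obtained by Li$^{11}$ for censored data and by Truong and Patil$^{18}$ for mixing time series.

For left-truncated and geometrically $\alpha$-mixing observations, Cai and Liang$^{1}$ stated the same two-term formula for a wavelet estimator built on the product-limit (PL) estimator of Lynden-Bell.$^{14}$ Their proof uses a nearly parametric rate for the cumulative hazard estimator, taken from Sun and Zhou.$^{17}$ Zou and Liang$^{21}$ later obtained rates over Besov spaces in this model.

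A nearly parametric rate requires the truncation to be light. If $F$ and $G$ are the distribution functions (dfs) of the lifetime and the truncation variable, Woodroofe$^{20}$ showed that the PL estimator has a Gaussian limit at the parametric rate when $\int dF/G<\infty$, and that this can fail otherwise; see also Stute and Wang.$^{16}$ The difficulty comes from small risk sets. Strzalkowska-Kominiak and Stute$^{15}$ bounded the probability that an inner risk set is empty, and Lai and Ying$^{10}$ modified the PL estimator to avoid small risk sets.

In this paper we determine the MISE with no integrability condition on the lower tails. Under the assumptions of Sec. 3, where polynomial mixing replaces geometric mixing, we prove the following.

1. The integrated squared error has a three-term expansion in $L^1$. It reduces to the expansion of Ref. 1 when $\int dF/G<\infty$, and also under weaker conditions.
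2. If very small observations do not cluster, the mean of the third term is asymptotic to an explicit integral, up to an error negligible beside the first two terms. It follows that the formula of Ref. 1 is false without a tail condition, even for independent data.
3. The same analysis applies after the smallest lifetime is deleted. If $F$ is asymptotically proportional to $G^\theta$ at the lower endpoint, with $0<\theta<1$, this lowers the order of the third term from $n^{-\theta}$ to $n^{-2\theta/(1+\theta)}$. For independent data, the resulting estimator attains the local minimax rate whatever the tails are.

The wavelet calculations follow Refs. 1 and 7. For the third term we combine the martingale structure described by Keiding and Gill$^{9}$ with Lindeberg's replacement method (see Chatterjee$^{2}$). Trimming extreme terms is a known remedy for heavy-tailed means and inverse probability weights; see Lugosi and Mendelson$^{13}$ and Hill and Chaudhuri.$^{8}$ Our two-point lower bound is similar in spirit to that of Dang et al.$^{3}$ for means.

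Let the lifetime $X$ and the truncation variable $T$ be independent and non-negative, with continuous dfs $F$ and $G$, and let $F$ have density $f$. A pair is recorded only if $T\le X$, and $\gamma=P(T\le X)>0$. The recorded pairs $Z_i=(X_i,T_i)$, $1\le i\le n$, come from a stationary sequence whose marginal law is that of $(X,T)$ given $T\le X$. Its mixing coefficients are
$$\alpha(j)=\sup_{k\ge1}\sup\{|P(AB)-P(A)P(B)|:\ A\in\sigma(Z_i,i\le k),\ B\in\sigma(Z_i,i\ge k+j)\}.$$

Section 2 defines the estimators. The results are stated in Sec. 3 and proved in Sec. 4. Auxiliary lemmas are in the Appendix.

## 2. Notation and Wavelet-Based Estimator

Let $a_F,b_F$ be the endpoints of the support of $F$, and $a_G$ the lower endpoint for $G$. Throughout, we assume the identifiability condition $a_G\le a_F$ and fix $a_G<a<b<b_F$. The target is $f_1=fI_{[a,b]}$.

Put $S=1-F$ and $\Lambda=-\log S$. The dfs of $X_1$ and $T_1$ are $F^*(x)=\gamma^{-1}\int_0^xG\,dF$ and $G^*(x)=\gamma^{-1}\int_0^xS\,dG$. We use the scaled functions
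$$g(x)=nG(x)/\gamma,\qquad m(x)=nF^*(x),$$
which satisfy
$$dm=g\,dF,\qquad m\le gF,\qquad gS\le nG^*\le g. \tag{2.1}$$
The counts
$$\nu(x)=\#\{i:X_i\le x\},\qquad N(x)=\#\{i:T_i\le x\le X_i\}$$
have means $m(x)$ and $g(x)S(x)$.

Let $d\ge0$ be an integer. Call $X_i$ *deleted* if $X_i<a$ and $\nu(X_i)\le d$, and *retained* otherwise. Define
$$F_{n,d}(x)=1-\prod_{X_i\le x,\ X_i\text{ retained}}\Big(1-\frac1{N(X_i)}\Big).$$
This is the PL estimator computed from the retained observations. In particular, $F_{n,0}$ is the ordinary PL estimator.

Let $\phi$ and $\psi$ be bounded father and mother wavelets supported in $[-v,v]$. For an integer $r\ge1$, suppose that $\int y^j\psi(y)dy=0$ for $0\le j<r$, and put $\kappa=(r!)^{-1}\int y^r\psi(y)dy$. For $p>0$ and $p_k=2^kp$, the functions
$$\phi_l(x)=p^{1/2}\phi(px-l),\qquad \psi_{kl}(x)=p_k^{1/2}\psi(p_kx-l),\qquad k\ge0,\ l\in\mathbb Z,$$
form an orthonormal basis of $L^2(\mathbb R)$. The coefficients $b_l=\int f_1\phi_l$ and $b_{kl}=\int f_1\psi_{kl}$ are estimated by $\hat b_l=\int_{[a,b]}\phi_l\,dF_{n,d}$ and $\hat b_{kl}=\int_{[a,b]}\psi_{kl}\,dF_{n,d}$. For a threshold $\delta>0$ and an integer $q\ge1$, set
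$$\hat f_{1,d}=\sum_l\hat b_l\phi_l+\sum_{k=0}^{q-1}\sum_l\hat b_{kl}I(|\hat b_{kl}|>\delta)\psi_{kl}.$$
The estimator of Ref. 1 is $\hat f_{1,0}$.

We assume throughout that $f_1$ is piecewise smooth: there is a finite set $\mathcal H\subset[a,b]$ such that $f_1$ and its first $r$ derivatives are bounded and uniformly continuous on each component of $\mathbb R\setminus\mathcal H$. No smoothness of $f$ is needed outside $[a,b]$.

## 3. Main Results

Below, $C$ and $c$ are positive constants that may differ between occurrences. We write $A_n\asymp B_n$ if $cB_n\le A_n\le CB_n$, and $\|\cdot\|$ for the $L^2$ norm. We use the following assumptions, in which $\mu\in(0,1)$ is fixed.

**(A1)** $\alpha(j)=O(j^{-\lambda})$ for some $\lambda>112(2r+1)/\mu$.

**(A2)** For $j\ge1$, $P(X_1=X_{1+j})=0$, and on $[a,b]^2$ the law of $(X_1,X_{1+j})$ has a density bounded uniformly in $j$.

**(A3)** $p\to\infty$, $p^{2r+1}\delta^2\to\infty$, $p_q\delta^2=O(n^{-\mu})$, and $\delta\ge C_0(n^{-1}\log n)^{1/2}$ for a sufficiently large constant $C_0$. If $\mathcal H\ne\emptyset$, then also $p_q^{2r+1}n^{-2r}\to\infty$.

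**(A4)** For all $j\ge1$, all $x,y$, and each choice of $U,U'\in\{X,T\}$,
$$P(U_1\le x,\ U'_{1+j}\le y)\le C\,P(U_1\le x)P(U'_1\le y).$$

**Remark 3.1.** Conditions (A1) and (A2) are weaker than their counterparts in Ref. 1. We have not optimized the constant 112. Condition (A3) is the one used there for piecewise smooth densities. We impose its last part whenever $f_1$ is not smooth, which includes a jump at $a$ or $b$.

Condition (A4) prevents very small values from clustering, and is used only for Theorem 3.2. It holds for independent data, and for Markov chains whose transition density with respect to the invariant law is bounded.

### 3.1. Mean integrated squared error

Write $e_n=n^{-1}p+p^{-2r}$ and
$$\mathcal M_n=n^{-1}p\gamma\int_a^b\frac{f}{G}+p^{-2r}\kappa^2(1-2^{-2r})^{-1}\int\big(f_1^{(r)}\big)^2 .$$
The two-term expansion, stated in Ref. 1 for $d=0$, is
$$E\big|\,\|\hat f_{1,d}-f_1\|^2-\mathcal M_n\big|=o(e_n). \tag{3.1}$$
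To describe the third term, let
$$R=\frac{1-F_{n,d}(a-)}{S(a)},\qquad \rho_n=E(R-1)^2,\qquad h(s)=e^{-s}\sum_{j\ge1}\frac{s^j}{j\cdot j!},$$
and define
$$\tau_{n,0}=\int_0^a\{h(g)+2Fe^{-g}\}\,dF,\qquad \tau_{n,1}=\int_0^a\{(1-e^{-m})h(g)+2Fe^{-m}\}\,dF .$$
Both integrals tend to zero by dominated convergence, because $g$ and $m$ tend to infinity $F$-almost everywhere.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold. Then, for any sequence $d=d_n$,*
$$E\big|\,\|\hat f_{1,d}-f_1\|^2-\mathcal M_n-(R-1)^2\|f_1\|^2\big|=o(e_n+\rho_n). \tag{3.2}$$
*Moreover, for each $\eta>42/\lambda$,*
$$\rho_n=\begin{cases}O(n^{2\eta}\tau_{n,0}+n^{-1})&\text{if }d=0,\\ O(n^{2\eta}\tau_{n,1}+n^{-1})&\text{if }d=\lceil n^\eta\rceil.\end{cases} \tag{3.3}$$

**Theorem 3.2.** *Suppose that (A1)–(A4) hold and $d\in\{0,1\}$. Then*
$$E\|\hat f_{1,d}-f_1\|^2=\mathcal M_n+\tau_{n,d}\|f_1\|^2+o(e_n+\tau_{n,d}). \tag{3.4}$$
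*If $\|f_1\|>0$, then (3.1) holds if and only if $\tau_{n,d}=o(e_n)$.*

**Corollary 3.1.** *Suppose that (A1)–(A3) hold and $\int G^{-\theta}dF<\infty$ for some $\theta\in(0,1]$. Then (3.1) holds in each of the following cases:*

*(i) $d=0$ and $\theta>2r/(2r+1)+84/\lambda$, which includes $\theta=1$;*

*(ii) $d=\lceil n^\eta\rceil$, where $42/\lambda<\eta<\theta/(1+\theta)-r/(2r+1)$.*

Under geometric mixing, $\lambda$ can be taken arbitrarily large. Then (i) covers every $\theta>2r/(2r+1)$, and (ii) covers every $\theta>r/(r+1)$ when $\eta$ is small enough.

**Corollary 3.2.** *Suppose that $a_G=a_F$ and $F(x)\sim A\{G(x)/\gamma\}^\theta$ as $x\downarrow a_F$, where $A>0$ and $0<\theta<1$. Put $\beta=\theta/(1+\theta)$. Then*
$$\tau_{n,0}\sim A\,\Gamma(1+\theta)\,n^{-\theta}\int_0^1\frac{(1-y)^{-\theta}-1}{y}\,dy,\qquad 
\tau_{n,1}\sim A^{2-2\beta}\,\Gamma(1+2\beta)\,\frac{2-\theta}{2-2\theta}\,(\beta n)^{-2\beta}.$$

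**Remark 3.2.** Let $p\asymp n^{1/(2r+1)}$, so that $e_n\asymp n^{-2r/(2r+1)}$.

(i) Take independent data, with $X$ standard exponential and $T$ gamma with shape 2 and unit scale. Then $\gamma=1/4$, $\theta=1/2$ and $A=2^{-1/2}$. For every $r$,
$$E\|\hat f_{1,0}-f_1\|^2\sim(\pi/2)^{1/2}(\log 2)\,\|f_1\|^2\,n^{-1/2},\qquad E\|\hat f_{1,1}-f_1\|^2\asymp n^{-2/3}.$$
Thus (3.1) fails for $d=0$ under the hypotheses of Ref. 1. Gamma laws with shapes $r+2$ and $2r+4$ give the same orders, and then $f$ has $r$ bounded continuous derivatives on $\mathbb R$.

(ii) Condition (A4) cannot be dropped from Theorem 3.2. Keep the exponential and gamma laws, and divide the lifetimes into the cells $\{2^{-j-1}<F^*\le2^{-j}\}$, $j\ge0$. Build a stationary chain by tossing a fair coin at each step. On heads, draw a fresh pair from the marginal law. On tails, draw from that law conditioned on the cell of the previous lifetime. Then $\alpha(j)\le2^{-j}$, and (A2) holds because $[a,b]$ meets finitely many cells.

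Let $g(s)=1/2$, and let $s'$ be the largest cell boundary not exceeding $s$, so that $F^*(s')\ge F^*(s)/2$. For $2\le i\le n-2$, consider the event that tosses $i,i+1,i+2$ are heads, tails, heads, that $X_i\le s'$, and that $T_j>s$ for all $j\notin\{i,i+1\}$. These events are disjoint. Each has probability at least $F^*(s')/16$, since $nG^*(s)\le1/2$. On each, the risk set at the second smallest lifetime has size one, so $\hat f_{1,1}=0$. Hence the MISE is at least $c\,m(s)\asymp n^{-1/2}$, whereas (3.4) would give order $n^{-2/3}$.

### 3.2. Minimax optimality

Fix $G$ and a density $f_0$, with df $F_0$, satisfying the conditions of Sec. 2. Suppose that $0<F_0(a)<F_0(b)$, and include $a$ and $b$ in $\mathcal H$. Let $\mathcal F$ be the class of densities $f$ such that $f_0/2\le f\le2f_0$ and the first $r$ derivatives of $f-f_0$ are continuous and bounded by 1 on $[a,b]\setminus\mathcal H$.

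**Theorem 3.3.** *Suppose that the observations are independent, and compute $\tau_{n,1}$ at $f_0$. Then*
$$\inf_{\tilde f}\sup_{f\in\mathcal F}E_f\|\tilde f-f_1\|^2\asymp n^{-2r/(2r+1)}+\tau_{n,1},$$
*where the infimum is over all estimators, including those that use $G$. The rate is attained by $\hat f_{1,1}$ with $p\asymp n^{1/(2r+1)}$, $\delta=C_0(n^{-1}\log n)^{1/2}$ and $p_q\asymp n^{1-\mu}/\log n$, where $C_0$ is sufficiently large and $0<\mu<1/(2r+1)$.*

## 4. Proof of Main Results

All statements in this section are for large $n$. Put
$$J=\lceil n^{7/\lambda}\rceil,\qquad L=J^2,\qquad K=L^3,\qquad V(t)=\int_t^a\frac{dF}{g}.$$
Condition (A3) gives $p\ge cn^{\mu/(2r+1)}$, $p_q\le Cn^{1-\mu}$ and $q=O(\log n)$. With (A1), this yields
$$\alpha(J)=O(n^{-7}),\quad \alpha(L)=O(n^{-14}),\quad L^8=o(p),\quad L^2p_q=o(n),\quad J\delta p_q^{1/2}\to0. \tag{4.1}$$
Also $e_n\to0$, $e_n\ge n^{-2r/(2r+1)}$ and $0\le R\le1/S(a)$.

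A *configuration* $W$ is a finite set of points $(x,t)$ with $t\le x$ and distinct lifetimes $x$. Define $\nu_W$ and $N_W$ as for the sample. For a large fixed $C_1$, call $W$ *regular* if, on $[0,b]$,
$$|\nu_W-m|\le C_1L(m^{1/2}+1),\qquad |N_W-gS|\le C_1L(g^{1/2}+1).$$
Since $N(y)=\#\{T_i\le y\}-\#\{X_i<y\}$, Lemma A.3 and (2.1) show that the sample is regular with probability $1-O(n^{-3})$. For regular $W$ we have, on $[0,b]$,
$$\nu_W\le2m+K;\qquad \nu_W\ge K/2\ \text{ if }m\ge K;\qquad \Big|\frac{N_W}{gS}-1\Big|\le\frac{CL}{g^{1/2}}\le\frac12\ \text{ if }g\ge K. \tag{4.2}$$
In particular $\nu_W\le3g$ where $g\ge K$. Grouping the lifetimes $y$ of $W$ by dyadic ranges of $g(y)$ therefore gives
$$\sum_{t\le y\le b}g(y)^{-j}\le Cg(t)^{1-j},\qquad j=2,3,\quad g(t)\ge K. \tag{4.3}$$

**Proof of Theorem 3.1.** Let $w=\gamma I_{[a,b]}/G$, and put
$$\tilde b_l=\frac1n\sum_iw(X_i)\phi_l(X_i),\qquad \tilde b_{kl}=\frac1n\sum_iw(X_i)\psi_{kl}(X_i),\qquad \xi=\sum_l(\tilde b_l-b_l)\phi_l.$$
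Then $E\tilde b_l=b_l$ and $E\tilde b_{kl}=b_{kl}$. Only $O(p)$ of the $\phi_l$, and $O(p_k)$ of the $\psi_{kl}$, have support meeting $[a,b]$.

Let $\mathcal I$ be the set of $(k,l)$ for which $[(l-v)/p_k,(l+v)/p_k]$ meets $\mathcal H$. It has $O(\#\mathcal H)$ elements at each level. Let $\Pi$ be the orthogonal projection onto the span of all $\phi_l$ and of the $\psi_{kl}$ with $(k,l)\in\mathcal I$, $k<q$. The proof rests on four lemmas.

**Lemma 4.1.** *There is an event $\Omega_n$ with $P(\Omega_n^c)=O(n^{-3})$ on which the sample is regular and, for all $l$ and $k<q$,*
$$|\hat b_l-R\tilde b_l|\le CL(np)^{-1/2},\qquad |\hat b_{kl}-Rb_{kl}|\le\delta/2 .$$

**Proof.** Work on the event of Lemma A.3. On $[a,b]$ we have $g\asymp n$, and $1/(gS)$ has total variation $O(n^{-1})$. By (4.2) and integration by parts, uniformly for $x\in[a,b]$,
$$-\sum_{a\le X_i<x}\log\Big(1-\frac1{N(X_i)}\Big)=\int_{[a,x)}\frac{d\nu}{gS}+O(Ln^{-1/2})=\Lambda(x)-\Lambda(a)+O(Ln^{-1/2}).$$
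Hence the jump of $F_{n,d}$ at $X_i\in[a,b]$ is
$$\frac{1-F_{n,d}(X_i-)}{N(X_i)}=\frac{R\,w(X_i)}n\{1+O(Ln^{-1/2})\}.$$
At most $C(n/p_k+L^2)\le Cn/p_k$ lifetimes lie in $[a,b]\cap\operatorname{supp}\psi_{kl}$. Therefore
$$|\hat b_{kl}-R\tilde b_{kl}|\le CL(np_k)^{-1/2}=o(\delta).$$
The bound for $\hat b_l$ follows in the same way.

The variables $w(X_i)\psi_{kl}(X_i)-b_{kl}$ are bounded by $Cp_k^{1/2}$ and have bounded variance. By (A2), their covariances at non-zero lags are $O(p_k^{-1})$. So $D_J\le CJ$ in Lemma A.2, and (4.1) gives
$$P\{|\tilde b_{kl}-b_{kl}|>S(a)\delta/4\}\le4e^{-cn\delta^2}+Cn\alpha(J)=O(n^{-4})$$
when $C_0$ is large. A union bound over the $O(n)$ relevant coefficients finishes the proof. $\square$

**Lemma 4.2.** *$E\big|\,\|\xi\|^2-n^{-1}p\int wf_1\big|=o(n^{-1}p)$ and $E\langle\xi,f_1\rangle^2=O(n^{-1})$.*

**Proof.** The kernel $\mathcal K(x,y)=\sum_l\phi_l(x)\phi_l(y)$ is bounded in absolute value by $CpI(|x-y|\le2v/p)$. Thus $f_p=\sum_lb_l\phi_l$ is uniformly bounded. Since $\langle\xi,f_1\rangle$ is the centered average of $w(X_i)f_p(X_i)$, the second claim follows from Lemma A.1.

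Put $\zeta_{il}=w(X_i)\phi_l(X_i)-b_l$ and $H_{ij}=\sum_l\zeta_{il}\zeta_{jl}$. Then
$$n^2\|\xi\|^2=\sum_{i,j}H_{ij},\qquad H_{ij}=w(X_i)w(X_j)\mathcal K(X_i,X_j)+O(1).$$
The function $\sum_l\phi^2(\cdot-l)$ is bounded and periodic with mean one. By the Riemann–Lebesgue lemma for periodic functions,
$$EH_{11}=p\int w(x)f_1(x)\sum_l\phi^2(px-l)\,dx+O(1)=p\int wf_1+o(p).$$
Also $\operatorname{Var}(\sum_iH_{ii})=O(np^2)$ by Lemma A.1.

For $i\ne j$, (A2) gives $EH_{ij}^2\le Cp$. Expand $E(\sum_{i\ne j}H_{ij})^2$ as a sum over quadruples of indices. There are $O(n^2L^2)$ quadruples in which every entry is within distance $L$ of another entry, and each contributes $O(p)$ by the Cauchy–Schwarz inequality. Any other quadruple has an isolated entry. Its term is a sum of $O(p^2)$ expectations of products of four centered factors, each bounded by $Cp^{1/2}$. Applying Lemma A.1 on both sides of the isolated entry bounds the term by $Cp^4\alpha(L)$. Hence
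$$E\Big(\sum_{i\ne j}H_{ij}\Big)^2\le C\{n^2L^2p+n^4p^4\alpha(L)\}=o(n^2p^2).\qquad\square$$

**Lemma 4.3.** *$\sup_{(k,l)\notin\mathcal I}|b_{kl}|=o(\delta)$, and*
$$\|f_1-\Pi f_1\|^2=p^{-2r}\kappa^2(1-2^{-2r})^{-1}\int\big(f_1^{(r)}\big)^2+o(e_n).$$

**Proof.** Taylor's formula and the vanishing moments give, uniformly for $(k,l)\notin\mathcal I$,
$$b_{kl}=p_k^{-r-1/2}\{\kappa f_1^{(r)}(l/p_k)+o(1)\}.$$
With (A3), this proves the first claim. By Riemann sums, the squares of these coefficients at level $k$ add up to $p_k^{-2r}\{\kappa^2\int(f_1^{(r)})^2+o(1)\}$, uniformly in $k$. Summing over $k\ge0$ gives the main term.

The remaining coefficients have $(k,l)\in\mathcal I$ and $k\ge q$, and occur only if $\mathcal H\neq\emptyset$. Since $b_{kl}^2\le C/p_k$, they contribute $O(p_q^{-1})=o(e_n)$. $\square$

**Lemma 4.4.** *If $d=0$, then $\rho_n\le C(K^2\tau_{n,0}+n^{-1})$. If $d\ge3K$, then $\rho_n\le C(d^2\tau_{n,1}+n^{-1})$.*

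**Proof.** If $F(a)=0$, then $R=1$ almost surely. So assume $F(a)>0$. For $t<a$ with $g(t)\ge K$, define on $\Omega_n$
$$D(t)=\sum_{t<X_i<a}\log\Big(1-\frac1{N(X_i)}\Big)+\Lambda(a)-\Lambda(t).$$
By (4.2),
$$|D(t)|\le\Big|\int_t^a\frac{d(\nu-m)}{gS}\Big|+CL\int_t^ag^{-3/2}d\nu .$$
The mean of the last integral is $\int_t^ag^{-1/2}dF\le V(t)^{1/2}$. By Lemma A.1, the two integrals have variances at most $CLV(t)+O(n^{-12})$ and $CLK^{-1}V(t)+O(n^{-12})$. Therefore
$$E\{D(t)^2I_{\Omega_n}\}\le C\{L^2V(t)+n^{-1}\}. \tag{4.4}$$
Note also that $|R-1|\le C|\log R|$, since $R$ is bounded.

For $d=0$, choose $t$ with $g(t)=K$. On $\Omega_n\cap\{\nu(t)=0\}$ we have $\log R=\Lambda(t)+D(t)$. Since $P\{\nu(t)>0\}\le m(t)$,
$$\rho_n\le C\{m(t)+F(t)^2+L^2V(t)+n^{-1}\}.$$
Lemma A.4 gives $m(t)\le CK^2\tau_{n,0}$ and $V(t)\le C\tau_{n,0}$. The inequality $1\le e^{-g}+g$ gives $F(t)^2=2\int_0^tF\,dF\le\tau_{n,0}+2m(t)$. This proves the first claim.

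For $d\ge3K$, choose $t$ and $u$ with $m(t)=K$ and $m(u)=1$. On $\Omega_n$, (4.2) shows that all lifetimes up to $t$ are deleted. At most $d$ others are deleted, so
$$|\log R|\le\Lambda(t)+|D(t)|+C\,d/g(t).$$
By Lemma A.5, $F(t)\le KF(u)$, $1/g(t)\le F(u)$ and $F(u)^2+V(t)\le C\tau_{n,1}$. The second claim now follows from (4.4). $\square$

We can now finish the proof of Theorem 3.1. Since $K\asymp n^{42/\lambda}$, Lemma 4.4 gives (3.3).

On $\Omega_n$, Lemmas 4.1 and 4.3 show that thresholding removes every $\hat b_{kl}$ with $(k,l)\notin\mathcal I$. For $(k,l)\in\mathcal I$, $k<q$, the thresholded coefficient is within $3\delta/2$ of $Rb_{kl}$. Thus, on $\Omega_n$,
$$\|\hat f_{1,d}-R(\xi+\Pi f_1)\|^2\le C(L^2/n+q\delta^2\,\#\mathcal H)=o(e_n). \tag{4.5}$$
Here we used $q\delta^2\le Cn^{-\mu}p_q^{-1}\log n$. By orthogonality, $Q=\|R(\xi+\Pi f_1)-f_1\|^2$ satisfies
$$Q=R^2\|\xi\|^2+2R(R-1)\langle\xi,f_1\rangle+(R-1)^2\|\Pi f_1\|^2+\|f_1-\Pi f_1\|^2 .$$
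Lemmas 4.2 and 4.3 give
$$E\big|Q-\mathcal M_n-(R-1)^2\|f_1\|^2\big|\le o(e_n)+C\{e_n\rho_n^{1/2}+(\rho_n/n)^{1/2}+e_n\rho_n\}=o(e_n+\rho_n),$$
because $e_n\to0$ and $n^{-1}=o(e_n)$.

By (4.5) and the Cauchy–Schwarz inequality, replacing $Q$ by $\|\hat f_{1,d}-f_1\|^2$ on $\Omega_n$ costs $o(e_n+\rho_n)$ in $L^1$. Finally, $dF_{n,d}$ has mass at most one, so Jensen's inequality gives $\|\hat f_{1,d}\|^2\le Cp_q\le Cn$. Also $Q\le Cn$. Hence $\Omega_n^c$ contributes $O(n^{-2})$, and (3.2) follows. $\square$

**Proof of Theorem 3.2.** We first compute $\rho_n$ for independent data, and then show that dependence changes it negligibly.

**Lemma 4.5.** *For independent observations and $d\in\{0,1\}$,*
$$\rho_n=\{1+o(1)\}\tau_{n,d}+O(n^{-1}\log^2n).$$

**Proof.** Use the filtration generated by the processes $I(T_i\le x)$ and $I(X_i\le x)$. Then $M=\nu-\int N\,d\Lambda$ is a square integrable martingale with predictable variation $\int N\,d\Lambda$ (Ref. 9). In this proof we take the left-continuous version of $N$, which almost surely changes none of the integrals. Write $N^\dagger=1/N$ if $N>0$, and $N^\dagger=0$ otherwise.

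Let $\sigma=\min_iT_i$ if $d=0$, and $\sigma=\min_iX_i$ if $d=1$. Put $R(x)=\{1-F_{n,d}(x)\}/S(x)$ for $x<a$. Then $R(x)=1/S(x)$ up to time $\sigma$, and afterwards $dR(x)=R(x-)(d\Lambda-N^\dagger d\nu)$. With $\omega(x)=I(\sigma<x)N^\dagger(x)$, we obtain $R-1=B_1+B_2-B_3$, where
$$B_1=\frac{F(\sigma\wedge a)}{S(\sigma\wedge a)},\qquad B_2=\int_0^aI\{\sigma<x,N(x)=0\}R(x-)\,d\Lambda,\qquad B_3=\int_0^a\omega(x)R(x-)\,dM .$$
Optional stopping and the martingale isometry give
$$E(B_1B_3)=0,\qquad EB_3^2=\int_0^aE\{\omega(x)R(x-)^2\}\,d\Lambda. \tag{4.6}$$

Set $(\pi,\chi)=(1,e^{-g})$ if $d=0$, and $(\pi,\chi)=(1-e^{-m},e^{-m})$ if $d=1$. Thus $\tau:=\tau_{n,d}=\int_0^a\{\pi h(g)+2F\chi\}dF$.

Choose $x_n$ with $G(x_n)=1/\log n$. Since $a_G\le a_F$, we have $\varepsilon_n:=F(x_n)\to0$. Put $r_n=n^{-1}\log n$. On $(x_n,a)$, each of $h(g)$, $e^{-g}$, $E\omega$ and $P(N=0)$ is $O(1/g)=O(r_n)$. Also $\int_{x_n}^ae^{-m}dF\le1/g(x_n)$ by (2.1). So this interval contributes $O(r_n)$ to each integral below. On $[0,x_n]$ we have $S=1+O(\varepsilon_n)$.

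*The term $B_1$.* We have $EB_1^2=2\int_0^aP(\sigma>x)FS^{-3}dF$. Uniformly in $x$, $P(\sigma>x)$ equals $e^{-m}+O(n^{-1})$ if $d=1$, and $e^{-nG^*}+O(n^{-1})$ if $d=0$. By (2.1) and Lemma A.4,
$$0\le e^{-nG^*}-e^{-g}\le ge^{-gS(a)}\le Ch(g).$$
For $d=0$ we also have $\int_0^{x_n}Fh(g)dF\le\varepsilon_n\tau$. In both cases,
$$EB_1^2=2\int_0^aF\chi\,dF+o(\tau)+O(r_n). \tag{4.7}$$

*The term $B_2$.* If $\sigma<x$ and $N(x)=0$, then some lifetime is smaller than $x$ and nobody is at risk at $x$. For $x\le x_n$, this has probability at most
$$m(1-gS/n)^{n-1}\le Fge^{-g/2}.$$
This bound is at most $Ch(g)$. It is also at most $CFe^{-m}$, since $m\le\varepsilon_ng\le g/4$. By the Cauchy–Schwarz inequality on $[0,x_n]$,
$$EB_2^2\le C\varepsilon_n\tau+O(r_n). \tag{4.8}$$

*The term $B_3$.* We claim that, uniformly over $x\le x_n$ with $F(x)>0$,
$$E\{\omega(x)R(x-)^2\}\sim\pi(x)h(g(x)). \tag{4.9}$$
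By a subsequence argument, it suffices to consider sequences $x=x(n)$ along which $m$ converges in $[0,\infty]$.

The variable $N$ is binomial with mean $gS\sim g$, and $g=o(n)$. So $EN^\dagger\sim h(g)$ by Lemma A.4. Put $j_n=\{n(1+g)\}^{1/2}=o(n)$. Values $N>j_n$ contribute at most $g/j_n^2=o(h(g))$ to $EN^\dagger$.

Given $N=j$, the count $\nu$ is binomial with parameters $n-j$ and $m/(n-gS)$. Hence $P(\nu\ge i\mid N)\le(2m)^i$ for $i=1,2$, and $P(\nu\ge1\mid N=j)\sim1-e^{-m}$ uniformly for $j\le j_n$. It follows that $E\omega\sim\pi h(g)$.

Since $|R(x-)^2-1|\le C\{\varepsilon_n+F_{n,d}(x)\}$, it remains to show that $E\{\omega F_{n,d}(x)\}=o(\pi h(g))$. If $m\to0$, note that $F_{n,d}(x)>0$ requires $\nu\ge d+1$. The expectation is then at most $(2m)^{d+1}EN^\dagger$, which suffices.

Otherwise $\pi$ is bounded away from zero and $g\ge m/\varepsilon_n\to\infty$. Moreover,
$$EF_{n,d}(x)^2\le EF_{n,d}(x)\le E\int_0^xN^\dagger d\nu\le\Lambda(x_n)\to0.$$
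The Cauchy–Schwarz inequality and Lemma A.4 give $E\{\omega F_{n,d}(x)\}=o(1/g)$, which again suffices. This proves (4.9).

By (4.6), (4.7) and (4.9), $E(B_1-B_3)^2=\{1+o(1)\}\tau+O(r_n)$. The lemma follows from (4.8), the Cauchy–Schwarz inequality, and $(\tau r_n)^{1/2}\le\tau/\log n+r_n\log n$. $\square$

**Lemma 4.6.** *Let $d\in\{0,1\}$, and let $\rho_n'$ be the value of $\rho_n$ for an independent sample with the same marginal law. Under (A1)–(A4), $|\rho_n-\rho_n'|=O(L^8/n)$.*

**Proof.** For a configuration $W$, let $\Upsilon(W)$ be the product of $1-1/N_W(y)$ over its retained lifetimes $y<a$. Put $\Phi(W)=\{\Upsilon(W)/S(a)-1\}^2$, which is bounded. Write $W+z$ for $W$ with the point $z$ added, and $\Delta_z\Phi(W)=\Phi(W+z)-\Phi(W)$.

*Step 1: second differences.* For $z=(x,t)$, define
$$\Theta(z)=I\{m(x)<K\}+\min\{1,K/g(t)\}.$$
We show that, if $W$, $W+z$, $W+z'$ and $W+z+z'$ are regular, then
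$$|\Delta_z\Delta_{z'}\Phi(W)|\le C\Theta(z)\Theta(z'). \tag{4.10}$$

Call $z$ *ordinary* if $m(x)\ge K$ and $g(t)\ge K$. By (4.2), an added ordinary point is retained and does not change which other points are retained. With $\vartheta(j)=\log(1-1/j)$, we then have $\Upsilon(W+z)=\Upsilon(W)e^{\Xi(z,W)}$, where
$$\Xi(z,W)=I(x<a)\,\vartheta(N_W(x)+1)+\sum_y\{\vartheta(N_W(y)+1)-\vartheta(N_W(y))\}.$$
The sum is over the retained lifetimes $y<a$ of $W$ that lie in $[t,x]$. The function $\vartheta$ and its first two differences are $O(j^{-1})$, $O(j^{-2})$ and $O(j^{-3})$. Hence (4.2) and (4.3) give
$$|\Xi(z,W)|\le C/g(t),\qquad |\Delta_z\Phi(W)|\le C/g(t). \tag{4.11}$$

Suppose that $z'=(x',t')$ is also ordinary. Adding $z'$ to $W$ can alter the first term of $\Xi(z,W)$ only if $x\ge t\vee t'$. It can create a new summand only if $x'\ge t\vee t'$. Each of these changes is $O(g(t\vee t')^{-2})$. An existing summand changes only if $y\ge t\vee t'$, and then by $O(g(y)^{-3})$. By (4.3),
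$$|\Xi(z,W+z')-\Xi(z,W)|\le Cg(t\vee t')^{-2}\le C/\{g(t)g(t')\}.$$
If $\Upsilon(W)=0$, all four products vanish and (4.10) is trivial. Otherwise (4.10) follows from this bound and (4.11), because $s\mapsto\{e^s/S(a)-1\}^2$ has bounded first and second derivatives on $(-\infty,1]$.

A point that is not ordinary has $\Theta\ge1$. If just one of $z,z'$ is ordinary, apply (4.11) to it twice, with and without the other point present. If neither is ordinary, use the boundedness of $\Phi$. This proves (4.10).

By (2.1), $P\{g(T_1)\le y\}\le y/n$, and also $P\{m(X_1)<K\}\le K/n$. Thus $E\Theta(Z_1)\le CKn^{-1}\log n$. Each summand of $\Theta$ is a non-increasing function of one coordinate, and so is a mixture of indicators of lower half-lines. Integrating (A4) gives
$$E\{\Theta(Z_i)\Theta(Z_j)\}\le CK^2n^{-2}\log^2n,\qquad i\ne j. \tag{4.12}$$

*Step 2: replacement.* Let $Z_1',\dots,Z_n'$ be independent copies of $Z_1$, independent of the data. Put
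$$W_i=\{Z_j:j<i\}\cup\{Z_j':j>i\},\qquad W_i^0=\{Z_j:j\le i-L\}\cup\{Z_j':j>i\}.$$
Telescoping gives
$$\rho_n-\rho_n'=\sum_{i=1}^nE\{\Delta_{Z_i}\Phi(W_i)-\Delta_{Z_i'}\Phi(W_i)\}.$$
Pass from $W_i^0$ to $W_i$ by adding the missing points in order. Every configuration involved consists of an initial segment of the data, a final segment of the copies, and at most one further point. Its size is between $n-L$ and $n$. Apply Lemma A.3 to the data and to the reversed copies. If $C_1$ is large, all these configurations are regular with probability $1-O(n^{-3})$.

The bound (4.12) also holds with $Z_i'$ in place of $Z_i$. So, by (4.10), replacing every $W_i$ by $W_i^0$ changes the sum by at most
$$CnLK^2n^{-2}\log^2n+O(n^{-2})=O(L^8/n).$$

*Step 3: the distant past.* It remains to bound $E\{\Phi(W_i^0+Z_i)-\Phi(W_i^0+Z_i')\}$. The value $\Phi(W_i^0+z)$ depends only on the order of $x$ and $t$ relative to $a$ and to the coordinates of $W_i^0$. On $\{t\le x\}$, it is therefore constant on each of $O(n^2)$ rectangles, possibly degenerate, determined by $W_i^0$. Tied lifetimes have probability zero, and we give them the value 0. Conditioning on the variables in $W_i^0$ bounds the absolute value of the expectation by $Cn^2E\mathcal D_i$, where
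$$\mathcal D_i=\sup_{x,t}\big|P(X_i\le x,T_i\le t\mid Z_j,\ j\le i-L)-P(X_i\le x,T_i\le t)\big|.$$
At fixed $(x,t)$, the absolute difference has mean at most $2\alpha(L)$. Take the grid of marginal quantiles of orders $j/n^4$, $0\le j\le n^4$. By monotonicity,
$$E\mathcal D_i\le2n^{-4}+Cn^8\alpha(L)=O(n^{-4}).$$
The total contribution over $i$ is $O(n^{-1})$. $\square$

Lemmas 4.5 and 4.6, with (4.1), give $\rho_n=\{1+o(1)\}\tau_{n,d}+o(e_n)$. Now (3.4) follows from (3.2). If $\tau_{n,d}=o(e_n)$, then $\rho_n=o(e_n)$, and (3.2) gives (3.1). Conversely, if $\|f_1\|>0$, then (3.1) and (3.4) force $\tau_{n,d}=o(e_n)$. This proves Theorem 3.2. $\square$

**Proof of Corollary 3.1.** We may assume $F(a)>0$, since otherwise $\rho_n=0$. The bound $h(s)+e^{-s}\le Cs^{-\theta}$ gives $\tau_{n,0}=O(n^{-\theta})$. Next choose $t$ with $G(t)=n^{-1/(1+\theta)}$. Then $F(t)\le CG(t)^\theta$ and $V(t)\le Cn^{-1}G(t)^{\theta-1}$. By Lemma A.5, $\tau_{n,1}=O(n^{-2\theta/(1+\theta)})$. In either case of the corollary, (3.3) gives $\rho_n=o(n^{-2r/(2r+1)})$, and (3.2) applies. $\square$

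**Proof of Corollary 3.2.** Use $y=F(x)$ as the variable of integration. As $y\downarrow0$,
$$g/n\sim(y/A)^{1/\theta},\qquad m/n\sim\beta A^{-1/\theta}y^{1/\beta}.$$
The ratios of the two sides do not depend on $n$, and are bounded above and away from zero on $(0,F(a)]$. With Lemma A.4, this justifies dominated convergence below.

For $\tau_{n,0}$, substitute $y=A(s/n)^\theta$. The part containing $e^{-g}$ is $O(n^{-2\theta})$, and
$$n^\theta\tau_{n,0}\to A\theta\int_0^\infty h(s)s^{\theta-1}ds=A\theta\sum_{j\ge1}\frac{\Gamma(j+\theta)}{j\cdot j!}.$$
The binomial series for $(1-y)^{-\theta}$ turns this into the stated constant.

For $\tau_{n,1}$, substitute $y=c_ns^\beta$ with $c_n=A^{1-\beta}(\beta n)^{-\beta}$. Then $m\to s$ and $\beta c_ng\to s^{1-\beta}$. Hence
$$c_n^{-2}\tau_{n,1}\to\int_0^\infty\{\beta^2(1-e^{-s})s^{2\beta-2}+2\beta s^{2\beta-1}e^{-s}\}ds=\frac{\beta^2\Gamma(2\beta)}{1-2\beta}+\Gamma(1+2\beta).$$
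The right side equals $\Gamma(1+2\beta)(2-\theta)/(2-2\theta)$. $\square$

**Proof of Theorem 3.3.** *Upper bound.* The stated parameters satisfy (A3), and by independence we may fix any $\lambda$ allowed in (A1). Over $\mathcal F$, the quantities $\gamma$ and $S(b)$ are bounded away from zero, $f_1$ and its derivatives are uniformly bounded, and $F(x_n)\le2F_0(x_n)$. So the proofs of Lemma 4.1, (4.5) and Lemma 4.5 hold uniformly over $\mathcal F$.

Independence gives $E\|\xi\|^2\le Cp/n$, and Taylor's formula gives $\|f_1-\Pi f_1\|^2\le Ce_n$. Hence the risk at $f$ is at most $C\{e_n+\tau_{n,1}(f)\}$. The infimum in Lemma A.5 shows that $\tau_{n,1}(f)\le C\tau_{n,1}(f_0)$.

*Lower bound.* Let $\bar f$ be a density proportional to $(1+\varrho)f$, where $\varrho\ge-1/2$. The likelihood ratio of one recorded pair is $\{1+\varrho(x)\}/(1+\int\varrho\,dF^*)$. Bounding the Kullback–Leibler divergence of one pair by its $\chi^2$ divergence, we get for the whole sample
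$$\mathrm{KL}(\bar f,f)\le4\int\varrho^2dm, \tag{4.13}$$
where $m$ is computed at $f$.

First take $f=f_0$ and $m(u)=1$. Define
$$\varrho=\begin{cases}I_{[0,u]}&\text{if }F(u)^2\ge V(u),\\ I_{(u,a)}/\{gV(u)^{1/2}\}&\text{otherwise.}\end{cases}$$
Since $1/g(u)\le F(u)$, in both cases $0\le\varrho\le1$ and $\int\varrho^2dm=1$. By Lemma A.5, $\Delta=\int\varrho\,dF$ satisfies
$$\Delta^2=\max\{F(u)^2,V(u)\}\asymp\tau_{n,1}\to0.$$
The density $\bar f=(1+\varrho)f_0/(1+\Delta)$ equals $f_0/(1+\Delta)$ on $[a,b]$, and so belongs to $\mathcal F$. Lemma A.6 with $B=1$ gives the lower bound $c\tau_{n,1}$.

Next choose an interval in $[a,b]\setminus\mathcal H$ on which $f_0$ is bounded away from zero. Place in it $B\asymp n^{1/(2r+1)}$ disjoint translates of $cB^{-r}\chi_0(B\,\cdot)$, where $\chi_0\neq0$ is smooth, has sufficiently short support, and has integral zero. For small $c$, adding any subset of these functions to $f_0$ gives a member of $\mathcal F$. By (4.13), subsets that differ in one element have divergence at most $CnB^{-2r-1}=O(1)$. Lemma A.6 gives the lower bound $cB^{-2r}\asymp n^{-2r/(2r+1)}$. The larger of the two lower bounds has the required order. $\square$

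## Appendix

This section contains the auxiliary results used above. The quantities $J$, $L$ and $V$ are those of Sec. 4.

**Lemma A.1 (Ref. 6, Theorem A.5).** *If $Y$ and $Y'$ are bounded and measurable with respect to $\sigma(Z_i,i\le k)$ and $\sigma(Z_i,i\ge k+j)$, then $|\operatorname{Cov}(Y,Y')|\le4\|Y\|_\infty\|Y'\|_\infty\alpha(j)$. Consequently, under (A1), every bounded function $y$ satisfies*
$$\operatorname{Var}\Big(\sum_{i=1}^ny(X_i)\Big)\le\min\Big\{Cn\|y\|_\infty^2,\ 2L\int y^2dm+4n^2\|y\|_\infty^2\alpha(L)\Big\}.$$

The second bound uses the Cauchy–Schwarz inequality for lags smaller than $L$.

**Lemma A.2 (Ref. 12, Proposition 5.1).** *Let $Y_i$ be stationary, centered and $\alpha$-mixing, with $|Y_i|\le B$. For an integer $0<j<n/2$, put $D_j=\max_{k\le2j}\operatorname{Var}(\sum_{i\le k}Y_i)$. Then, for $\epsilon>0$,*
$$P\Big(\Big|\sum_{i=1}^nY_i\Big|>\epsilon\Big)\le4\exp\Big\{-\frac{\epsilon^2}{16}\Big(\frac{nD_j}{j}+\frac{\epsilon Bj}3\Big)^{-1}\Big\}+\frac{32B}{\epsilon}\,n\alpha(j).$$

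**Lemma A.3.** *Under (A1), with probability $1-O(n^{-3})$, the following holds for all $i\le n$, all intervals $I$, and $U\in\{X,T\}$:*
$$\big|\#\{j\le i:U_j\in I\}-iP(U_1\in I)\big|\le CL\big[\{nP(U_1\in I)\}^{1/2}+1\big].$$

**Proof.** The claim is trivial for $i\le2J$. Otherwise fix $i$ and $I$, and put $\pi_I=P(U_1\in I)$. Apply Lemma A.2 with $B=1$, $D_J\le4J^2\pi_I$ and $\epsilon=L\{(n\pi_I)^{1/2}+1\}$. The failure probability is at most $4e^{-cJ}+32n\alpha(J)=O(n^{-6})$.

Take a union bound over $i$ and over the $O(n^2)$ intervals whose endpoints are quantiles of orders $j/n$. These endpoints almost surely carry no observation. Any interval lies between two such intervals, the smaller possibly empty, whose probabilities differ by at most $2/n$. $\square$

**Lemma A.4.** *We have $h(s)\asymp s/(1+s)^2$ on $(0,\infty)$, and $sh(s)\to1$ as $s\to\infty$. If $N$ is binomial with $n$ trials and $EN\sim s_n$, where $0<s_n=o(n)$, then $EN^\dagger\sim h(s_n)$ and $E(N^\dagger)^2\le Cs_n^{-2}$.*

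**Proof.** If $N$ is Poisson with mean $s$, then $h(s)=EN^\dagger$. Let $N$ be Poisson or binomial with mean $s$. Direct summation gives
$$E(N^\dagger)^2\le6E\big[\{(N+1)(N+2)\}^{-1}\big]\le6s^{-2}.$$
As $s\to\infty$, $sN^\dagger\to1$ in probability, and hence in mean. As $s\to0$, the inequalities $P(N=1)\le EN^\dagger\le s$ give $EN^\dagger\sim s$. Since $h$ is positive and continuous, the claims about $h$ follow. For the binomial claim, pass to a subsequence along which $s_n$ converges in $[0,\infty]$. The limits $0$ and $\infty$ have been treated, and the Poisson limit theorem covers the rest. $\square$

**Lemma A.5.** *Suppose that $m(u)=1$ for some $u<a$. Then $1/g(u)\le F(u)$, and $F(x)\le m(x)F(u)$ for $x\ge u$. Moreover, with absolute constants,*
$$\tau_{n,1}\asymp F(u)^2+V(u)\asymp\inf_{0\le t\le a}\{F(t)^2+V(t)\}.$$

**Proof.** The first inequality follows from (2.1). It implies $dF\le F(u)\,dm$ on $[u,\infty)$, which gives the second.

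On $[0,u]$ we have $(1-e^{-m})h(g)\le Cm/g\le CF$ and $e^{-1}\le e^{-m}\le1$. This part of $\tau_{n,1}$ is therefore of order $F(u)^2$. On $(u,a)$ we have $(1-e^{-m})h(g)\asymp1/g$, and
$$\int_u^aFe^{-m}dF\le F(u)^2\int_1^\infty se^{-s}ds.$$
This proves the first equivalence.

If $t\ge u$, then $\int_u^tdF/g\le F(t)F(u)\le F(t)^2$. If $t<u$, the Cauchy–Schwarz inequality gives $\{F(u)-F(t)\}^2\le\int_t^udF/g$. In both cases $F(u)^2+V(u)\le2\{F(t)^2+V(t)\}$. $\square$

**Lemma A.6 (Assouad's lemma; see Ref. 19, Theorem 2.12).** *Let $f_\omega=f_0+\sum_{i=1}^B\omega_i\chi_i$, $\omega\in\{0,1\}^B$, be densities, where the $\chi_i$ have disjoint supports and equal norms in $L^2[a,b]$. Suppose that the sample laws satisfy $\mathrm{KL}(f_{\omega'},f_\omega)\le C$ whenever $\omega'$ is obtained from $\omega$ by changing one 0 to 1. Then every estimator $\tilde f$ satisfies*
$$\max_\omega E_\omega\int_a^b(\tilde f-f_\omega)^2\ge cB\int_a^b\chi_1^2,$$
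*where $c>0$ depends only on $C$.*
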